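\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem*{sktch}{Sketch of Proof}
\newenvironment{sketch}{\begin{sktch}}{\qed\end{sktch}}

\begin{document}

\title{On Pointwise Control of Continuum Swarms:\\ Stabilization by Shocks instead of Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the regulation of a swarm density by pointwise (order-0) feedback, which uses no derivatives of the swarm or target densities. Emerick, Chhatoi, and Bamieh characterized attractivity of the linearized closed loop in terms of mixing, and inferred that pointwise controllers can stabilize only weakly and only by mixing. We treat the nonlinear closed loop, in the sense of entropy solutions, on a smooth compact convex domain of any dimension. We construct one smooth, bounded, translation-invariant pointwise controller which makes every target density globally asymptotically stable in both the 2-Wasserstein and $L^1$ distances. Its linearization is zero, and its control effort is finite for targets bounded above and away from zero. For such targets, a Lipschitz variant which uses the lower bound gives uniform exponential stability in every $L^p$. Conversely, for $C^2$ controllers and positive $C^2$ targets, global stabilization forces some solutions to lose smoothness, and uniform exponential stability in the Wasserstein distance is impossible whenever the linearized velocity is tangent to the boundary, mixing or not. A one-dimensional example shows that tangency cannot be dropped.
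\end{abstract}

\begin{IEEEkeywords}
Conservation laws, decentralized control, distributed-parameter systems, entropy solutions, multi-agent systems
\end{IEEEkeywords}

\section{Introduction}

Large robotic swarms are often described by a density which is carried along by a commanded velocity field. This description does not depend on the number of agents, and it makes questions about control architecture easy to pose. One of the most basic is how little an agent may know about its surroundings if the swarm as a whole is to assume a prescribed shape.

Emerick, Chhatoi, and Bamieh \cite{ecb} made this question precise by modeling a distributed controller as a spatial differential operator, whose order measures how much local information it uses. For order-0, or \emph{pointwise}, controllers, the linearized error is transported by a fixed vector field $b$. Their main theorem states that, subject to regularity of an invariant measure, this error tends weakly to zero exactly when $b$ is mixing. They drew the heuristic conclusion that a stabilizing pointwise controller must rely on mixing, and must give up strong convergence, finite control effort, and translation symmetry \cite[Heuristic 12]{ecb}. Whether any pointwise controller solves the nonlinear problem was left undecided.

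Other approaches to density regulation obtain dissipation from density gradients \cite{eren,ecb}, from random motion \cite{bandyopadhyay}, or by prescribing the divergence of the flux \cite{kitsos}. Under pointwise feedback the closed loop is a scalar conservation law, which has a further source of dissipation, namely shocks. That shocks drive periodic solutions to their mean goes back to Lax \cite{lax}, and is known in several dimensions under weak nonlinearity conditions \cite{chenfrid,debussche,panovdecay}. These results are the closest to ours. They concern bounded solutions on the torus, and do not address walls, the constraint that the density stay nonnegative, or Lyapunov stability in a weak metric. Well-posedness with zero-flux boundary conditions is studied in \cite{bfk,andreianov}, and boundary stabilization of entropy solutions in \cite{bastin}.

In this paper, we show that the nonlinear problem has a pointwise solution in every dimension. The contributions are 1) an explicit smooth pointwise controller which stabilizes every target density in the entropy sense, strongly and with no mixing, 2) a Lipschitz variant which is exponentially stabilizing in $L^p$ for bounded targets with a known positive lower bound, and 3) obstructions for smooth controllers which replace the necessity of mixing. In particular, under the hypotheses for which \cite{ecb} shows that exponential stability requires mixing, we show that exponential stability never occurs.

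Our proofs borrow several ideas. Viewing a solution as a stack of separately moving layers is the idea behind Brenier's transport-collapse method \cite{brenier}, and we combine order preservation with mass conservation as in \cite{crandalltartar}. De Giorgi iteration was applied to conservation laws in \cite{silvestre,serresilvestre}. The passage from weak to strong closeness at small times is analogous to the initial-trace theorems of \cite{chenrascle,vasseur}. The rule that only surplus mass moves also appears in the divisible sandpile \cite{levine}.

Section \ref{sec:problem} states the problem and the solution concept. Section \ref{sec:controller} constructs the controller and gives the main theorem. Section \ref{sec:limits} treats the limitations that remain, and Section \ref{sec:conclusion} lists open questions. Complete proofs are in the appendix.

\section{Problem Formulation and Closed-Loop Model} \label{sec:problem}

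This section recalls the regulation problem and what is known about its linearization, and then explains what we mean by a closed-loop solution.

\subsection{Problem Formulation}

Throughout, $n\ge1$ and $\Omega\subset\R^n$ is compact and convex, with nonempty interior, smooth boundary, and diameter $d$. A \emph{density} is a nonnegative function in $L^1(\Omega)$ with integral 1. The swarm density obeys
\begin{equation} \label{eq:continuity}
 \partial_t\rho_t ~=~ -\nabla\cdot(\rho_t v_t), \qquad v_t(x) ~=~ k\big(x,\rho_t(x),\mu(x)\big),
\end{equation}
with zero flux through $\partial\Omega$. Here $\mu$ is the target density and $k$ is the pointwise controller. We write $e_t:=\rho_t-\mu$ for the error and $W_p$ for the $p$-Wasserstein distance.

\begin{defn}[Stability]
The target $\mu$ is \emph{globally asymptotically stable (GAS)} in a metric $D$ if it is Lyapunov stable in $D$ and $D(\rho_t,\mu)\to0$ for every initial density. It is \emph{uniformly globally exponentially stable (UGES)} if there are $C,c>0$ such that $D(\rho_t,\mu)\le C\exp(-ct)D(\rho_0,\mu)$ for all $\rho_0$ and $t\ge0$. It is \emph{uniformly locally exponentially stable (ULES)} if this holds for all $\rho_0$ in a $D$-neighborhood of $\mu$.
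\end{defn}

The following is the order-0 case of \cite[Problem 1]{ecb}.

\begin{prob}[Pointwise Swarm Regulation] \label{prob}
Find one function $k$ such that every target density $\mu$ is GAS in $W_2$ for \eqref{eq:continuity}.
\end{prob}

\subsection{Linearization and Mixing}

If $\mu$ is an equilibrium, the linearization of \eqref{eq:continuity} at $\mu$ is
\begin{equation} \label{eq:linear}
 \partial_t e_t ~=~ -\nabla\cdot(e_t\,b), \qquad b ~:=~ k(\cdot,\mu,\mu)+\mu\,\partial_\rho k(\cdot,\mu,\mu).
\end{equation}
The equivalence between weak attractivity of \eqref{eq:linear} and mixing of $b$ is \cite[Theorem 19]{ecb}. It is used to show that $W_2$-ULES requires mixing \cite[Corollary 21]{ecb}. In addition, $L^p$-ULES is ruled out in \cite[Corollary 18]{ecb}. These results assume, among other things, that solutions are continuous, that $k$ is $C^1$ in $\rho$, that the flow of $b$ consists of bi-Lipschitz homeomorphisms of $\Omega$, and that the linearization remainder is negligible in $H^{-1}$ \cite[Appendix C]{ecb}. Nothing below contradicts them under those assumptions.

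\subsection{Entropy Solutions}

Our main controllers have the form
\begin{equation} \label{eq:k}
 k(\rho,\mu) ~=~ \frac{F(\rho-\mu)}{\rho}, \qquad k(0,\mu):=0,
\end{equation}
with $F:\R\to\R^n$. As in the gradient law of \cite{eren,ecb}, division by $\rho$ removes the target from the error equation, which becomes
\begin{equation} \label{eq:scl}
 \partial_t e+\nabla\cdot F(e) ~=~ 0 \quad\text{in }\Omega, \qquad F(e)\cdot\hat n ~=~ 0\quad\text{on }\partial\Omega .
\end{equation}
Call $F$ \emph{admissible} if it is Lipschitz, $F(0)=0$, and its set of zeros is unbounded above and below. We denote by $L>0$ a Lipschitz constant. Solutions of \eqref{eq:scl} develop jumps, and we use the standard rule for selecting among weak solutions \cite{kruzhkov}.

\begin{defn}[Entropy Solution]
A bounded function $e\in C([0,\infty);L^1(\Omega))$ is an \emph{entropy solution} of \eqref{eq:scl} if
\begin{equation} \label{eq:entropy}
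 \partial_t|e-\lambda|+\nabla\cdot\big[\operatorname{sgn}(e-\lambda)(F(e)-F(\lambda))\big] ~\le~ 0 \qquad \forall\lambda\in\R
\end{equation}
in distributions on $(0,\infty)\times\inte\Omega$, and
\begin{equation} \label{eq:weak}
 \int_0^\infty\!\!\int_\Omega e\,\partial_t\varphi+F(e)\cdot\nabla\varphi ~=~ 0 \qquad \forall\varphi\in C_c^\infty((0,\infty)\times\R^n).
\end{equation}
\end{defn}

The test functions in \eqref{eq:weak} need not vanish on $\partial\Omega$, which encodes the boundary condition. The next result is of a known type \cite{bfk,andreianov}. Because our fluxes are degenerate, we derive it in Appendix \ref{app:wp}.

\begin{prop}[Well-Posedness] \label{prop:wp}
Let $F$ be admissible. Each $u\in L^\infty(\Omega)$ is the initial value of exactly one entropy solution $S_tu$, and the normal flux of this solution has strong trace zero on $\partial\Omega$. The maps $S_t$ extend to a continuous semigroup on $L^1(\Omega)$ whose trajectories satisfy \eqref{eq:entropy}--\eqref{eq:weak}, conserve mass, and obey
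\begin{equation} \label{eq:contraction}
 \int_{\Omega\cap B(x,r)}(S_tu-S_tu')_+ ~\le~ \int_{\Omega\cap B(x,r+Lt)}(u-u')_+ \qquad \forall x,~r>0.
\end{equation}
\end{prop}

The closed-loop evolution under \eqref{eq:k} is $\rho_t:=\mu+S_t(\rho_0-\mu)$.

\section{Example: Layered-Flux Controller} \label{sec:controller}

Here we construct a solution of Problem \ref{prob}. Agents stand still wherever $\rho\le\mu$. Wherever there is a surplus, they move along a coordinate axis which is selected by the size of the surplus.

\subsection{Construction}

Let $\omega_0,\dots,\omega_{2n-1}$ be the signed coordinate unit vectors, and extend the list periodically to all $l\ge0$. Fix $g\in C^\infty(\R)$, supported in $[1,4]$, with $g(\theta)=(\theta-2)(3-\theta)$ on $[2,3]$. For $j\in\Z$ and $l\ge0$, set
\[
 \alpha_{j,l} ~:=~ 2^j(2-2^{-l}), \qquad w_{j,l} ~:=~ \tfrac15(\alpha_{j,l+1}-\alpha_{j,l}) ~=~ \tfrac1{10}\,2^{j-l}.
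\]
The intervals $[\alpha_{j,l},\alpha_{j,l+1}]$, which we call \emph{cells}, tile $(0,\infty)$. Given positive nondecreasing gains $(\sigma_j)_{j\in\Z}$ with $\sigma_j=1$ for $j\ge0$, define the \emph{layered flux}
\begin{equation} \label{eq:F}
 F(s) ~:=~ \sum_{j\in\Z}\sum_{l\ge0}\frac{\sigma_j}{l!}\,w_{j,l}\;g\Big(\frac{s-\alpha_{j,l}}{w_{j,l}}\Big)\,\omega_l .
\end{equation}
The terms have disjoint supports, so $F$ is admissible with $L=\|g'\|_\infty$. It vanishes on $(-\infty,0]$ and at the \emph{nodes} $\alpha_{j,l}+iw_{j,l}$, $0\le i\le5$. Every power of two is a node.

\subsection{Global Stabilization}

\begin{thm}[Main Theorem] \label{thm:main}
Let $F$ be given by \eqref{eq:F} with $\sigma_j=1/|j|!$ for $j<0$. The controller \eqref{eq:k} is bounded and $C^\infty$ on $[0,\infty)^2$, depends on neither $x$ nor $\Omega$, and has $b\equiv0$. For every target density $\mu$, the entropy evolution maps densities to densities, and the following hold.
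\begin{enumerate}
\item[a)] $\mu$ is GAS in $W_2$. Thus the controller solves Problem \ref{prob}.
\item[b)] $\|\rho_t-\mu\|_{L^1}+\|(\rho_t-\mu)_+\|_{L^\infty}\to0$, uniformly over all initial densities. If $\mu\in L^p$ with $1\le p<\infty$, then $\mu$ is GAS in $L^p$.
\item[c)] If $\mu$ is bounded, then $\int_0^\infty\|v_t\|_{L^1(\rho_t)}\,dt$ is bounded uniformly in $\rho_0$. If $\mu$ is also bounded away from zero, the same is true of $\int_0^\infty\|v_t\|_{L^\infty}\,dt$, and hence of the control effort in $L^2$ and in $L^2(\rho_t)$.
\end{enumerate}
\end{thm}

\begin{sketch}
Slice the error into layers at the nodes. Taken alone, the top and bottom layers of a cell do not move, while the middle layer behaves like traffic moving in the direction $\omega_l$. Suppose the error lies above the cell at $x$ and below it at $x+s\omega_l$. The middle layer then spreads from the first point toward the second. Since the layers must remain stacked, mass has to drop across a node, and it can never rise across one again. Cycling through the directions makes every spatial variation of the surplus cost mass in this way. Applied at large scales, this gives convergence. Applied at small scales, it shows that an error which is small in $W_2$ quickly becomes small in $L^1$. See Appendices \ref{app:layers} and \ref{app:main} for the full proof.
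\end{sketch}

Neither $\mu$ nor $\rho_0$ needs to be continuous, bounded, or positive, and their supports may be disconnected. The theorem includes $n=1$, where no mixing fields exist. Of the limitations in \cite[Heuristic 12]{ecb}, only the lack of rotational symmetry \cite[Proposition 13]{ecb} therefore persists for entropy solutions.

\subsection{Two Variants}

The gains in Theorem \ref{thm:main} were chosen to make $F$ smooth, and the rate of convergence that the proof gives is slow. Constant gains give an exponential rate, provided that small deficits move as well. Given $a>0$, let $\kappa$ be the largest power of two with $\kappa\le a/2$. Let $F$ be \eqref{eq:F} with $\sigma_j\equiv1$, and set
\begin{equation} \label{eq:Fa}
 F^a(s) ~:=~ F(s)-F(\min\{-s,\kappa\}).
\end{equation}

\begin{thm}[Exponential Stabilization] \label{thm:exp}
The controller \eqref{eq:k} with flux $F^a$ is bounded and Lipschitz on $\{\rho\ge0,~\mu\ge a\}$. Every target density with $a\le\mu\le M$ is GAS in $W_2$ for the entropy evolution, and
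\[
 \|\rho_t-\mu\|_{L^p} ~\le~ C\exp(-ct)\,\|\rho_0-\mu\|_{L^p}
\]
for all initial densities and all $1\le p\le\infty$. The constants $C,c>0$ depend only on $\Omega$, $g$, $a$, and $M$.
\end{thm}

Thus the obstruction to $L^p$-ULES in \cite[Corollary 18]{ecb} does not extend to Lipschitz controllers and entropy solutions.

So far, zero flux has been imposed as a boundary condition on the closed loop, as it is for the gradient controller of \cite{ecb}. At the price of translation invariance, it can be built into the control law. Let $F_j$ be the part of \eqref{eq:F} with index $j$. Choose $\zeta_j\in C_c^\infty(\inte\Omega;[0,1])$, equal to 1 where $\dist(x,\partial\Omega)\ge2^{-|j|}$, with $N$th derivatives bounded by $C_N2^{N|j|}$.

\begin{prop} \label{prop:wall}
With the gains of Theorem \ref{thm:main}, the controller
$k(x,\rho,\mu)=\rho^{-1}\sum_j\zeta_j(x)F_j(\rho-\mu)$
is smooth and bounded, vanishes for $x\in\partial\Omega$, and has $b\equiv0$. Under its entropy evolution, every target density is GAS in $W_2$ and in $L^1$.
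\end{prop}

Both variants are proved in Appendix \ref{app:variants}.

\section{Fundamental Limitations of Smooth Pointwise Controllers} \label{sec:limits}

Mixing is thus not needed for stabilization. We now ask whether shocks can be avoided, and whether convergence in $W_2$ can be made uniformly exponential.

\begin{assumption} \label{ass}
The controller $k(x,\rho,\mu)$ is $C^2$ on $\Omega\times[0,\infty)\times(0,\infty)$. The target $\mu\in C^2(\Omega)$ is positive and is an equilibrium, that is, $\mu\,k(\cdot,\mu,\mu)$ is divergence free and tangent to $\partial\Omega$.
\end{assumption}

Call a density \emph{regular} if it is positive, $C^1$, and equal to $\mu$ near $\partial\Omega$. The next two theorems apply to any notion of solution which agrees with $C^1$ solutions for as long as those exist.

\subsection{Loss of Smoothness}

\begin{thm} \label{thm:shocks}
Under Assumption \ref{ass}, if $\mu$ is GAS in $W_2$, then some regular initial density has no $C^1$ evolution defined for all $t\ge0$.
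\end{thm}

\begin{sketch}
If characteristics never cross, then $k$ does not depend on $\rho$, and the closed loop is a flow which preserves $\mu$. Attractivity makes this flow mixing. Running it backward then produces densities which start close to $\mu$ and later unmix. See Appendix \ref{app:limits}.
\end{sketch}

\subsection{Exponential Stability in the Wasserstein Distance}

For $f$ of zero mean, let $\|f\|_{H^{-1}}:=\sup\{\int f\psi:\|\nabla\psi\|_{L^2}\le1\}$.

\begin{thm} \label{thm:noules}
\begin{enumerate}
\item[a)] For every bi-Lipschitz homeomorphism $\phi$ of $\Omega$, the pushforward $\phi_\#$ has operator norm at least 1 on $H^{-1}$. Hence \eqref{eq:linear} is never UGES in $H^{-1}$ when the flow of $b$ consists of such maps.
\item[b)] Suppose that Assumption \ref{ass} holds and that $b$ is tangent to $\partial\Omega$. For every $T>0$, there are regular densities $\rho_0\ne\mu$, arbitrarily close to $\mu$ in $C^1$, whose evolutions are $C^1$ on $[0,T]$ and satisfy
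\[
 W_2(\rho_T,\mu) ~\ge~ \tfrac14\,(\min\mu/\max\mu)^{1/2}\;W_2(\rho_0,\mu).
\]
In particular, $\mu$ is not ULES in $W_2$.
\end{enumerate}
\end{thm}

Under the assumptions of \cite{ecb}, $W_2$-ULES is equivalent to $H^{-1}$-UGES of \eqref{eq:linear} \cite[Lemma 15, appendix version]{ecb}. Part a) therefore strengthens \cite[Corollary 21]{ecb} from a necessary condition to an impossibility. Part b) reaches the same conclusion for $C^2$ data with no hypothesis on the linearization remainder. The tangency condition cannot be removed, as the following example with $b\equiv1$ shows.

\begin{prop} \label{prop:1d}
Let $\Omega=[0,d]$ and $a>0$. Let $F\in C_c^\infty((-a/2,a/2))$ satisfy $F(s)=s$ for $|s|\le a/4$. Under the controller \eqref{eq:k}, every target density with $a\le\mu\le M$ is UGES in $W_2$ for the entropy evolution, and $\rho_t=\mu$ for all $t\ge d+4/a$.
\end{prop}

These results are proved in Appendix \ref{app:limits}.

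\section{Conclusion} \label{sec:conclusion}

When the closed loop is understood in the entropy sense, the least spatial order needed for swarm regulation on a smooth convex domain is zero. The stabilizing mechanism is dissipation at shocks, which the linearization does not see. Two questions are left open. We have not decided whether $W_2$-ULES is possible for $n\ge2$ when $k$ is nonsmooth or $b$ is not tangent to the boundary. We have also not studied finite swarms, where the density must be estimated from nearby agents and the discretization must select the entropy solution.

\appendix

\makeatletter
\@addtoreset{thm}{subsection}
\makeatother
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thethm}{\Alph{subsection}\arabic{thm}}

This appendix contains the full proofs. Auxiliary results are numbered by subsection. We write $|A|$ for Lebesgue measure, $\vee$ and $\wedge$ for maximum and minimum, and
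\[
 E_\lambda(u) ~:=~ \int_\Omega(u-\lambda)_+
\]
for the mass above the level $\lambda$. Unless stated otherwise, $C$ depends only on $\Omega$ and $g$.

\subsection{Well-Posedness} \label{app:wp}

Fix $T>0$, let $\Sigma:=(0,T)\times\partial\Omega$, and put
\[
 I(u,u';\varphi) ~:=~ \int_0^T\!\!\int_\Omega(u-u')_+\,\partial_t\varphi+\mathbf 1_{\{u>u'\}}(F(u)-F(u'))\cdot\nabla\varphi .
\]
We use three published facts. None requires nondegeneracy of $F$.
\begin{enumerate}
\item[(F1)] \cite{kruzhkov} If bounded $u,u'$ satisfy \eqref{eq:entropy}, then $I(u,u';\varphi)\ge0$ for all $0\le\varphi\in C_c^\infty((0,T)\times\inte\Omega)$.
\item[(F2)] \cite{panovtrace} If a bounded $u$ satisfies \eqref{eq:entropy}, then $F(u(t,x-s\hat n(x)))\cdot\hat n(x)$ has an essential limit $\gamma[u]$ in $L^1(\Sigma)$ as $s\downarrow0$. Consequently, for $\varphi\in C_c^\infty((0,T)\times\R^n)$,
\begin{equation} \label{eq:green}
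 \int_0^T\!\!\int_\Omega u\,\partial_t\varphi+F(u)\cdot\nabla\varphi ~=~ \int_\Sigma\gamma[u]\,\varphi .
\end{equation}
\item[(F3)] \cite{otto,acw} For initial data $u_0\in L^\infty(\Omega)$ and boundary data $z\in L^\infty(\Sigma)$, the Dirichlet problem has a unique bounded entropy solution $u$. It satisfies \eqref{eq:entropy}, is continuous in time with values in $L^1$ \cite{cances}, and equals $\lambda$ when both data equal a constant $\lambda$. Two such solutions satisfy, for all $0\le\varphi\in C_c^\infty([0,T)\times\R^n)$,
\begin{equation} \label{eq:dirichlet}
 I(u,u';\varphi)+\int_\Omega(u_0-u_0')_+\,\varphi(0,\cdot)+L\int_\Sigma(z-z')_+\,\varphi ~\ge~ 0 .
\end{equation}
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:wp}]
\emph{Uniqueness.} By \eqref{eq:green}, condition \eqref{eq:weak} is equivalent to $\gamma[e]=0$. Given two entropy solutions $u,u'$ and $0\le\varphi\in C_c^\infty((0,T)\times\R^n)$, apply (F1), extended by approximation, to $\varphi\min\{1,\dist(x,\partial\Omega)/\delta\}$. The term from the cutoff is at most a constant times
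\[
 \frac1\delta\int_0^T\!\!\int_{\{\dist(x,\partial\Omega)<\delta\}}|F(u)\cdot\hat n|+|F(u')\cdot\hat n| ,
\]
which tends to zero by (F2). Thus $I(u,u';\varphi)\ge0$. Letting $\varphi$ approximate the indicator of a backward cone of slope $L$ gives \eqref{eq:contraction}.

\emph{Existence.} Choose zeros $\lambda_\pm$ of $F$ with $\lambda_-\le u_0\le\lambda_+$. Consider two Dirichlet solutions with $u_0\le u_0'$ and $z\le z'$. Taking $\varphi$ independent of $x$ on $\Omega$ in \eqref{eq:dirichlet} gives $u\le u'$. Exchanging the two solutions in \eqref{eq:dirichlet} and using \eqref{eq:green} then gives
\[
 z+\gamma[u]/L ~\le~ z'+\gamma[u']/L \qquad\text{a.e. on }\Sigma .
\]
For fixed $u_0$, the map $z\mapsto z+\gamma[u]/L$ is therefore order preserving. By comparison with the constant solutions $\lambda_\pm$, it maps the complete lattice $L^\infty(\Sigma;[\lambda_-,\lambda_+])$ into itself. The Knaster--Tarski theorem gives a fixed point, for which $\gamma[u]=0$ and $\lambda_-\le u\le\lambda_+$. By uniqueness, the solutions for different $T$ agree.

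Finally, \eqref{eq:contraction} makes $S_t$ an $L^1$ contraction, so it extends to $L^1(\Omega)$. Since $F$ is Lipschitz, \eqref{eq:entropy}--\eqref{eq:contraction} pass to the limit. Conservation of mass follows from \eqref{eq:weak}.
\end{proof}

We use the following consequences freely. The semigroup preserves order. A function with values in an interval on which $F=0$ is stationary. If $F(\lambda)=0$, then $E_\lambda(S_tu)$ and $\int(\lambda-S_tu)_+$ are nonincreasing in $t$.

\subsection{Analysis of Layers} \label{app:layers}

Here $F$ is admissible and agrees with \eqref{eq:F} on the cells under discussion. Its values elsewhere play no role. Initial data are arbitrary elements of $L^1(\Omega)$.

\begin{lem} \label{lem:trunc}
Let $\lambda<\lambda'$ be zeros of $F$, let $\Pi u:=(u\vee\lambda)\wedge\lambda'$, and let $D_\xi:=E_\xi(u)-E_\xi(S_tu)$. Then
\[
 \|S_t\Pi u-\Pi S_tu\|_{L^1} ~\le~ D_\lambda+D_{\lambda'} .
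\]
\end{lem}

\begin{proof}
By order preservation, $S_t(u\vee\lambda)\ge(S_tu)\vee\lambda$. By conservation of mass, the difference has integral $D_\lambda$. Also $S_t\Pi u\le S_t(u\vee\lambda)\wedge\lambda'$. Hence $\int(S_t\Pi u-\Pi S_tu)_+\le D_\lambda$. Likewise, $S_t(u\wedge\lambda')\le(S_tu)\wedge\lambda'$ with a difference of integral $D_{\lambda'}$, and $S_t\Pi u\ge S_t(u\wedge\lambda')\vee\lambda$. This bounds the negative part by $D_{\lambda'}$.
\end{proof}

Given nodes $\alpha<\beta$ in the same interval $[2^j,2^{j+1})$, define
\begin{equation} \label{eq:VX}
 V(u) ~:=~ \sum_{\text{nodes }\lambda\in[\alpha,\beta]}E_\lambda(u), \qquad
 X_h(u) ~:=~ \{x\in\Omega:~x+h\in\Omega,~u(x)\ge\beta,~u(x+h)\le\alpha\}.
\end{equation}
The sum is finite, and $V$ is nonincreasing along trajectories.

\begin{lem} \label{lem:cell}
Let $[\alpha,\beta]=[\alpha_{j,l},\alpha_{j,l+1}]$, $w=w_{j,l}$, $\omega=\omega_l$, and $\sigma=\sigma_j/l!$. If $0\le s\le\sigma\tau$, then
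\[
 |X_{s\omega}(u)| ~\le~ \frac4w\,\big(V(u)-V(S_\tau u)\big).
\]
\end{lem}

\begin{proof}
The set $X_0$ is empty and $V$ is monotone, so we may assume $\tau=s/\sigma>0$. For $i\in\{0,2,4\}$, let $\Pi_i$ be truncation to $[\alpha+iw,\alpha+(i+1)w]$. Define $\theta_i,\tilde\theta_i:\Omega\to[0,1]$ by
\[
 \Pi_iS_\tau u=\alpha+w(i+\theta_i), \qquad S_\tau\Pi_iu=\alpha+w(i+\tilde\theta_i).
\]
Then $\theta_4\le\theta_2\le\theta_0$. By Lemma \ref{lem:trunc}, the function $\Delta:=\sum_i|\theta_i-\tilde\theta_i|$ satisfies $\int\Delta\le(V(u)-V(S_\tau u))/w$. Since $g$ vanishes on $[0,1]$ and $[4,5]$, the functions $\Pi_0u$ and $\Pi_4u$ are stationary.

The rescaled middle layer solves
\begin{equation} \label{eq:traffic}
 \partial_t\theta+\sigma\,\omega\cdot\nabla\big(\theta(1-\theta)\big) ~=~ 0
\end{equation}
with zero flux. We construct this solution line by line. Parametrize a line in the direction $\omega$ by arc length, and let $[y_-,y_+]$ be its intersection with $\Omega$. Extend the data by 0 before $y_-$ and by 1 after $y_+$, and solve the one-dimensional Cauchy problem. The steps $\mathbf 1_{(y_+,\infty)}$ and $\mathbf 1_{(y_-,\infty)}$ are stationary entropy solutions which bound the data from below and above. So the solution does not change outside $[y_-,y_+]$, and its flux vanishes there. By Fubini's theorem, the resulting function on $\Omega$ satisfies \eqref{eq:entropy}--\eqref{eq:weak}. By uniqueness, its value at time $\tau$ is $\tilde\theta_2$. On each line, $\sigma(1-2\theta)$ is an entropy solution of Burgers' equation, so its derivative at time $\tau$ is at most $1/\tau$ \cite{oleinik}. Therefore
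\begin{equation} \label{eq:oleinik}
 \tilde\theta_2(x)-\tilde\theta_2(x+s\omega) ~\le~ \frac{s}{2\sigma\tau} ~=~ \frac12 \qquad\text{a.e.}
\end{equation}

Let $x\in X_{s\omega}(u)$ and $y=x+s\omega$. Then $\tilde\theta_4(x)=1$ and $\tilde\theta_0(y)=0$. The ordering of the $\theta_i$ gives $\tilde\theta_2(x)\ge1-\Delta(x)$ and $\tilde\theta_2(y)\le\Delta(y)$. With \eqref{eq:oleinik}, this gives $\Delta(x)+\Delta(y)\ge1/2$ for a.e.\ such $x$. Integration over $X_{s\omega}(u)$ finishes the proof.
\end{proof}

\begin{lem} \label{lem:chain}
There is an integer $q=q(\Omega)$ with the following property. If $[\alpha,\beta]=[\alpha_{j,l},\alpha_{j,l+q}]$, $h\in\R^n$, and $\tau\ge2\sqrt n\,|h|\,(l+q)!/\sigma_j$, then
\[
 |X_h(u)| ~\le~ C\,2^{l-j}\big(V(u)-V(S_\tau u)\big).
\]
\end{lem}

\begin{proof}
We may assume $|h|\le d$. Since $\partial\Omega$ is smooth, there is $R>0$ such that each $y\in\Omega$ lies in a closed ball $\bar B(z,R)\subset\Omega$. Put $N:=\lceil4nd/R\rceil$, $q:=6nN$, $\ell:=|h|/N\le R/(4n)$, and $s:=2\sqrt n\,\ell$.

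Given $y$ and $z$ as above, let $\xi:=|z-y|$, and choose a signed coordinate vector $\omega$ with $\omega\cdot(z-y)\ge\xi/\sqrt n$. Then
\[
 |y+s\omega-z|^2 ~\le~ \xi^2-4\ell\xi+4n\ell^2 ~\le~ (R-\ell)^2 .
\]
The last inequality holds at $\xi=0$ and $\xi=R$, and hence in between by convexity. Thus $\bar B(y+s\omega,\ell)\subset\Omega$. If $y+h/N\in\Omega$, we can reach it from $y$ within $\Omega$ by adding $s\omega$, then the components of $h/N$ in any order, and then $-s\omega$. Any $2n$ consecutive terms of $(\omega_l)$ contain every signed coordinate vector. Allowing moves of length zero, this path therefore fits any $6n$ consecutive directions.

Let $x\in X_h(u)$, and apply this to the $N$ equal pieces of the segment $[x,x+h]\subset\Omega$. We obtain points $x=x_0,\dots,x_q=x+h$ of $\Omega$ with
\[
 x_i-x_{i-1}=s_i\,\omega_{l+q-i}, \qquad 0\le s_i\le2\sqrt n\,|h| .
\]
As $x$ varies, the sequence $(s_i)$ takes at most $(2n)^N$ values. Let $i\ge1$ be the first index with $u(x_i)\le\alpha_{j,l+q-i}$. Then $u(x_{i-1})\ge\alpha_{j,l+q-i+1}$. So $X_h(u)$ is covered by at most $q(2n)^N$ translates of sets estimated in Lemma \ref{lem:cell}. Each cell involved has $w\ge2^{j-l-q}/10$ and $\sigma\ge\sigma_j/(l+q)!$, and the claim follows.
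\end{proof}

\begin{lem} \label{lem:small}
Let $[\alpha,\beta]=[\alpha_{j,l},\alpha_{j,l+q}]$, $e_t=S_tu$, and $0<m\le\frac{31}{32}|\Omega|$. Then both of
\[
 \int_{\{t:\,|\{e_t>\alpha\}|\le m\}}|\{e_t\ge\beta\}|\,dt, \qquad
 \int_{\{t:\,|\{e_t<\beta\}|\le m\}}|\{e_t\le\alpha\}|\,dt
\]
are at most $C\,m^{1/n}\,\Gamma_{j,l}\,E_\alpha(u)$, where $\Gamma_{j,l}:=2^{l-j}(l+q)!/\sigma_j$.
\end{lem}

\begin{proof}
We have $\int_0^\infty(V(e_t)-V(e_{t+\tau}))\,dt\le\tau V(u)\le(5q+1)\tau E_\alpha(u)$. Lemma \ref{lem:chain} thus gives
\begin{equation} \label{eq:integrated}
 \int_0^\infty|X_h(e_t)|\,dt ~\le~ C\,|h|\,\Gamma_{j,l}\,E_\alpha(u).
\end{equation}
Define $r\le d$ by $(r/d)^n|\Omega|=32m/31$. For $x\in\Omega$, the set $\Omega\cap\bar B(x,r)$ contains $x+(r/d)(\Omega-x)$, which has measure $32m/31$. At the times in the first integral, $e_t\le\alpha$ on a subset of $\Omega\cap\bar B(x,r)$ of measure at least $m/31$. Hence
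\[
 \frac m{31}\,|\{e_t\ge\beta\}| ~\le~ \int_{|h|\le r}|X_h(e_t)|\,dh .
\]
At the times in the second integral, the same argument bounds $\frac m{31}|\{e_t\le\alpha\}|$ by the same quantity. Now integrate in time, using \eqref{eq:integrated} and $r^{n+1}/m\le Cm^{1/n}$.
\end{proof}

\begin{lem} \label{lem:smooth}
Let $\eps>0$, $E_0(u)\le\eps$, and $2^j\ge4\eps/|\Omega|$. Put $\tau_j:=(2^{-j}\eps)^{1/n}/\sigma_j$.
\begin{enumerate}
\item[i)] If $u\le\bar u$ for a positive zero $\bar u$ of $F$, then $S_tu\le2^{j+1}$ for $t\ge C\,2^{-j}\bar u\,\tau_j$. This uses \eqref{eq:F} only on $[2^j,2^{j+1}]$.
\item[ii)] If $F$ agrees with \eqref{eq:F} on $[2^j,\infty)$, then $S_tu\le2^{j+1}$ for $t\ge C\tau_j$.
\end{enumerate}
\end{lem}

\begin{proof}
i) Let $e_t=S_tu$, $\nu:=q+1$, $a_i:=\alpha_{j,i\nu}$, and $y_i:=2^{-\nu i^2}\eps$. We construct times $t_i$ with $E_{a_i}(e_{t_i})\le y_i$, starting from $t_0=0$. Given $t_i$, Chebyshev's inequality shows that for $t\ge t_i$,
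\[
 |\{e_t>\alpha_{j,i\nu+1}\}| ~\le~ m_i ~:=~ 2^{1+\nu i-\nu i^2}\,2^{-j}\eps ~\le~ |\Omega|/2 .
\]
Also $E_{a_{i+1}}(e_t)\le\bar u\,|\{e_t\ge a_{i+1}\}|$. Lemma \ref{lem:small}, with $l=i\nu+1$ and initial time $t_i$, gives
\[
 \int_{t_i}^\infty E_{a_{i+1}}(e_t)\,dt ~\le~ C\,\bar u\,m_i^{1/n}\,\Gamma_{j,i\nu+1}\,y_i .
\]
The integrand is nonincreasing, so we may take
\[
 t_{i+1}-t_i ~=~ C\,\bar u\,m_i^{1/n}\,\Gamma_{j,i\nu+1}\,\frac{y_i}{y_{i+1}}
 ~\le~ C\,2^{-j}\bar u\,\tau_j\cdot2^{4\nu i}\,(i\nu+\nu)!\;2^{-\nu i^2/n}.
\]
The factor depending on $i$ is summable. Thus $t_i\uparrow t_\infty\le C2^{-j}\bar u\,\tau_j$, and $E_{2^{j+1}}(e_{t_\infty})\le y_i$ for every $i$.

ii) For bounded $u$, choose $J\ge j$ with $u\le2^{J+2}$. Apply i) successively at the indices $j'=J,J-1,\dots,j$, with $\bar u=2^{j'+2}$. The gains are nondecreasing, so the total time is at most $C\sum_{j'\ge j}\tau_{j'}\le C\tau_j$. This does not depend on $J$. General $u$ follows by truncation and $L^1$ contraction.
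\end{proof}

Put $\eps_j:=2^{j-2}|\Omega|$, and define the forward invariant sets
\[
 \mathcal G_j ~:=~ \{u:~E_0(u)\le\eps_j,~~u\le2^{j+1}\}.
\]

\begin{lem} \label{lem:half}
Let $F$ agree with \eqref{eq:F} on $[0,\infty)$, let $u\in\mathcal G_j$, and let $e_t=S_tu$. Suppose that $0<H\le|\Omega|$ and that $|\{e_t<0\}|\ge H$ whenever $E_0(e_t)>\eps_{j-1}$. Then $e_t\in\mathcal G_{j-1}$ for $t\ge C\,H^{-n/(n+1)}/\sigma_{j-5}$.
\end{lem}

\begin{proof}
The set $\mathcal T:=\{t:E_0(e_t)>\eps_{j-1}\}$ is an initial interval. For $t\in\mathcal T$,
\[
 2^{j-3}|\Omega| ~<~ E_0(e_t) ~\le~ 2^{j-4}|\Omega|+2^{j+1}|\{e_t\ge2^{j-4}\}| ,
\]
so $|\{e_t<2^{j-4}\}|\le\frac{31}{32}|\Omega|$. Let $a_i:=\alpha_{j-5,iq}\in(0,2^{j-4})$ for $i=0,1,2$. The second bound of Lemma \ref{lem:small} on $[a_1,a_2]$ gives $\int_{\mathcal T}|\{e_t\le a_1\}|\,dt\le C/\sigma_{j-5}$.

Let $m:=\frac12|\Omega|(H/|\Omega|)^{n/(n+1)}$. The times in $\mathcal T$ with $|\{e_t<a_1\}|>m$ have measure at most $C/(m\sigma_{j-5})$. At the remaining times in $\mathcal T$ we have $|\{e_t\le a_0\}|\ge H$. By Lemma \ref{lem:small} on $[a_0,a_1]$, those times have measure at most $Cm^{1/n}/(H\sigma_{j-5})$. Thus $|\mathcal T|\le CH^{-n/(n+1)}/\sigma_{j-5}$. After a further time $C/\sigma_{j-1}$, Lemma \ref{lem:smooth} ii) gives $e_t\le2^j$.
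\end{proof}

\subsection{Analysis of Layered-Flux Controller} \label{app:main}

The next two lemmas cover both Theorem \ref{thm:main} and Theorem \ref{thm:exp}. In both settings, $-\mu$ takes values in a half-line on which the flux vanishes, so it is stationary. Hence $e_t\ge-\mu$, and $\rho_t$ is a density. Also $|k|\le L$. Indeed, the flux is bounded by $L|e|$, and it is nonzero only where $0<e\le\rho$ or, in the case of $F^a$, where $|e|\le\kappa\le\rho$. Testing \eqref{eq:weak} with 1-Lipschitz functions of $x$ then gives
\begin{equation} \label{eq:speed}
 W_1(\rho_t,\rho_0) ~\le~ Lt .
\end{equation}
Note also that $\|e_t\|_{L^1}=2E_0(e_t)\le2$, and that this quantity is nonincreasing.

\begin{lem} \label{lem:lp}
$\|e_t\|_{L^p}\le2\|e_0\|_{L^p}$ for $1\le p\le\infty$.
\end{lem}

\begin{proof}
For $p<\infty$, let $\Psi$ be the piecewise affine interpolant of $|s|^p$ at $0$ and the points $\pm2^j$. Then $|s|^p\le\Psi(s)\le2^p|s|^p$. By convexity, $\Psi$ is a nonnegative combination of $|s|$ and the functions $(|s|-2^j)_+$. The flux vanishes at $0$ and $\pm2^j$, so $\int\Psi(e_t)$ is nonincreasing. The case $p=\infty$ follows in the limit.
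\end{proof}

\begin{lem} \label{lem:weakstrong}
For each $\eta\in(0,1)$, there are $\Lambda,\delta_0>0$, depending on $\eta$ and $\mu$ but not on $\rho_0$, such that
\[
 W_1(\rho_0,\mu)\le\delta\le\delta_0 \qquad\Rightarrow\qquad \|e_{\Lambda\delta}\|_{L^1}\le C\eta .
\]
Consequently, $\mu$ is Lyapunov stable in $W_2$.
\end{lem}

\begin{proof}
Extend all functions by zero outside $\Omega$. For any density $\rho$ and any $r>0$, there is a grid of cubes $Q$ of side $r$ with
\begin{equation} \label{eq:grid}
 \sum_Q\Big|\int_Q(\rho-\mu)\Big| ~\le~ \frac{2\sqrt n}{r}\,W_1(\rho,\mu).
\end{equation}
Indeed, the average of the left side over translations of the grid is $\|\chi*(\rho-\mu)\|_{L^1}$, where $\chi:=r^{-n}\mathbf 1_{[-r/2,r/2]^n}$. If $|\psi|\le1$, then $\chi*\psi$ has Lipschitz constant at most $2\sqrt n/r$, so \eqref{eq:grid} follows by duality.

\emph{Step 1: large values.} Choose $M_0\ge1$ with $E_{M_0}(\mu)\le\eta$. Let $t_0:=\delta/\eta$, which we may assume lies in $(0,1]$. Take the grid \eqref{eq:grid} for $\rho_0$ with $r=t_0$. On each cube where the average of $\rho_0$ exceeds $M_0$, scale $\rho_0$ down to have average $M_0$. Call the result $u$. Then
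\[
 \|\rho_0-u\|_{L^1} ~=~ \sum_Q\Big(\int_Q\rho_0-M_0t_0^n\Big)_+ ~\le~ 2\sqrt n\,\eta+E_{M_0}(\mu) ~\le~ C\eta .
\]
By \eqref{eq:contraction}, the values of $S_{t_0}u$ on a ball of radius $t_0$ are unchanged if $u$ is set to zero outside the concentric ball of radius $(1+L)t_0$. The modified data have mass at most $CM_0t_0^n$. Apply Lemma \ref{lem:smooth} ii) to them, with $2^j$ a sufficiently large multiple of $M_0$, so that $\sigma_j=1$ and the waiting time is at most $t_0$. We obtain a power of two $M_1\ge M_0$, independent of $\delta$ and $\rho_0$, such that $S_tu\le M_1$ on $\Omega$ for $t\ge t_0$. Since $e_0\le\rho_0$, we have $\int(e_t-S_tu)_+\le C\eta$. Together with $e_t\ge-\mu$, this gives
\begin{equation} \label{eq:tails}
 \int_\Omega(|e_t|-M_1)_+ ~\le~ C\eta \qquad\text{for }t\ge t_0 .
\end{equation}

\emph{Step 2: oscillations.} Now fix $j$ with $2^{j+1}\le\eta$, and use \eqref{eq:VX} with $[\alpha,\beta]=[\alpha_{j,0},\alpha_{j,q}]\subset(0,\eta)$. Let $\vartheta:=1+2n\,q!/(\sigma_j\eta)$ and $t_i:=\vartheta^it_0$. Let $N$ be an integer to be chosen, and suppose $\delta$ is so small that $t_N\le\eta$. Since $0\le V(e_t)\le5q+1$, there is $i<N$ with $V(e_{t_i})-V(e_{t_{i+1}})\le C/N$.

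Write $f:=e_{t_i}$ and $r:=t_i/\eta\le1$. By \eqref{eq:speed}, $W_1(\rho_{t_i},\mu)\le(1+L)t_i$. So there is a grid of side $r$ with $\sum_Q|\int_Qf|\le C\eta$. Let $A_Q$ and $B_Q$ be the measures of $\{f\ge\beta\}$ and $\{f\le\alpha\}$ in $Q\cap\Omega$. By the choice of $\vartheta$, Lemma \ref{lem:chain} applies with $\tau=t_{i+1}-t_i$ for all $|h|\le\sqrt n\,r$. Hence
\[
 \sum_QA_QB_Q ~\le~ \int_{|h|\le\sqrt n\,r}|X_h(f)|\,dh ~\le~ C\,2^{-j}r^n/N .
\]
At most $Cr^{-n}$ cubes meet $\Omega$, so the Cauchy--Schwarz inequality gives $\sum_Q\min\{A_Q,B_Q\}\le C(2^{-j}/N)^{1/2}$. On each cube,
\begin{align*}
 \int_Q|f| ~&=~ \Big|\int_Qf\Big|+2\min\Big\{\int_Qf_+,\int_Qf_-\Big\}\\
 &\le~ \Big|\int_Qf\Big|+2\eta\,|Q\cap\Omega|+2M_1\min\{A_Q,B_Q\}+2\int_Q(|f|-M_1)_+ .
\end{align*}
Summing and using \eqref{eq:tails}, we find $\|f\|_{L^1}\le C\eta+CM_1(2^{-j}/N)^{1/2}$. Choose $N$ so that the last term is at most $\eta$. The first claim follows with $\Lambda:=\vartheta^N/\eta$ and $\delta_0:=\eta/\Lambda$.

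\emph{Step 3: stability.} For $t\le\Lambda\delta$, \eqref{eq:speed} gives $W_1(\rho_t,\mu)\le(1+L\Lambda)\delta$. For $t\ge\Lambda\delta$, we have $W_1(\rho_t,\mu)\le d\,\|e_t\|_{L^1}\le C\eta$. Choose first $\eta$ and then $\delta$ small, and use $W_1\le W_2\le(d\,W_1)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Smoothness.} The $N$th derivative of the $(j,l)$ term of \eqref{eq:F} is bounded by $C_N\sigma_j2^{(l-j)(N-1)}/l!$. These bounds are summable over $l\ge0$ and $j\le J$ for each $J$. So $F\in C^\infty$, and all its derivatives vanish at 0. In particular, $b=F'(0)=0$. For $\rho\le\mu$ we have $k=0$. For $\rho>\mu\ge0$, each derivative of $k$ is a combination of terms $F^{(i)}(\rho-\mu)/\rho^N$. These are bounded by $|F^{(i)}(\rho-\mu)|/(\rho-\mu)^N$, which tends to zero with $\rho-\mu$. Hence $k\in C^\infty([0,\infty)^2)$.

\emph{Parts a) and b).} Let $j_0$ be the least integer with $\eps_{j_0}\ge1$. By Lemma \ref{lem:smooth} ii), every trajectory lies in $\mathcal G_{j_0}$ after a time $T_*$ depending only on $\Omega$ and $g$. For $j\le j_0$, let
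\[
 H_j ~:=~ \inf\Big\{|A|:~\int_A\mu\ge\eps_{j-1}\Big\} ~\in~ (0,|\Omega|] .
\]
This is positive because $\mu$ is integrable. If $E_0(e_t)>\eps_{j-1}$, then $\int_{\{e_t<0\}}\mu\ge\int(e_t)_->\eps_{j-1}$, so $|\{e_t<0\}|\ge H_j$. By Lemma \ref{lem:half}, the trajectory passes from $\mathcal G_j$ to $\mathcal G_{j-1}$ within the time
\[
 T_j ~:=~ C\,H_j^{-n/(n+1)}/\sigma_{j-5},
\]
which does not depend on $\rho_0$. This proves the uniform convergence in b). If $\mu\in L^p$, then $(e_t)_-\le\mu$ and dominated convergence give $e_t\to0$ in $L^p$, while Lemma \ref{lem:lp} gives Lyapunov stability. Convergence in $L^1$ implies convergence in $W_2$, so Lemma \ref{lem:weakstrong} completes a).

\emph{Part c).} The interval $[0,T_*]$ contributes at most $LT_*$ to either integral. Divide the remaining time into consecutive intervals of lengths $T_{j_0},T_{j_0-1},\dots$. On the interval with index $j$ we have $e_t\le2^{j+1}$, and so $|F(e_t)|\le L\sigma_j2^{j+1}$. For bounded $\mu$ we have $H_j\ge\eps_{j-1}/\|\mu\|_\infty$. Since $\sigma_j/\sigma_{j-5}\le(|j|+5)^5$,
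\[
 \int_{T_*}^\infty\|\rho_tv_t\|_{L^\infty}\,dt ~\le~ C\,\|\mu\|_\infty^{n/(n+1)}\sum_{j\le j_0}(|j|+5)^5\,2^{j/(n+1)} ~<~ \infty .
\]
This gives the first claim. The second follows because $\rho_t>\mu$ wherever $v_t\ne0$.
\end{proof}

\subsection{Analysis of the Variants} \label{app:variants}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Constants may now depend on $a$ and $M$. The controller is bounded by $L$ and vanishes for $\rho\le a/2$, so its partial derivatives are bounded by $4L/a$. Write $\kappa=2^J$, and let $j_0$ be as in the previous proof. We claim that there is $T$ such that, for all $j\le j_0$,
\begin{equation} \label{eq:twosided}
 E_0(e_0)\le\eps_j \qquad\Rightarrow\qquad -C2^j\le e_t\le2^{j+1}\quad\text{for }t\ge T .
\end{equation}
The upper bound is Lemma \ref{lem:smooth} ii). If $j\ge J$, the lower bound follows from $e_t\ge-M$. Let $j<J$. The function $-e$ is the entropy evolution for the admissible flux $s\mapsto-F^a(-s)$, which agrees with \eqref{eq:F} on $[0,\kappa]$ and vanishes on $[\kappa,\infty)$. Moreover, $-e_0\le M$ and $E_0(-e_0)=E_0(e_0)$. Apply Lemma \ref{lem:smooth} i) to $-e$ at the index $J-1$ with $\bar u=M$, and then at $j'=J-2,\dots,j$ with $\bar u=2^{j'+2}$. The total time is at most $C\sum_{j'\ge j}2^{(j-j')/n}\le C$. This proves \eqref{eq:twosided}.

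For $t\ge T$, the inequality $E_0(e_t)>\eps_{j-1}$ now forces $|\{e_t<0\}|\ge\eps_{j-1}/(C2^j)$, which does not depend on $j$. By Lemma \ref{lem:half}, there is $T'>T$, independent of $j$, such that $E_0(e_0)\le\eps_j$ implies $E_0(e_{T'})\le\eps_{j-1}$. For $e_0\ne0$, choose $j$ with $\eps_{j-1}<E_0(e_0)\le\eps_j$ and iterate. With \eqref{eq:twosided}, this gives
\[
 \|e_t\|_{L^\infty} ~\le~ C\,2^{-t/T'}\,\|e_0\|_{L^1} \qquad\text{for }t\ge T .
\]
H\"older's inequality gives the $L^p$ estimate for $t\ge T$, and Lemma \ref{lem:lp} gives it for $t\le T$. Together with Lemma \ref{lem:weakstrong}, it also yields GAS in $W_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wall}]
Smoothness follows as in Theorem \ref{thm:main}, since the gains absorb the factors $2^{N|j|}$ as $j\to-\infty$. Extend the flux by zero to $x\notin\Omega$. For data bounded by a power of two, the terms above that level may be dropped, which leaves a smooth compactly supported flux. Kruzhkov's theory on $\R^n$ \cite{kruzhkov} then gives a unique entropy solution, which does not change outside $\Omega$. We obtain a mass-conserving semigroup $\hat S_t$ on $L^1(\Omega)$ which satisfies \eqref{eq:contraction}. Nodes and nonpositive functions are stationary. Hence $\rho_t$ is a density, $\|e_t\|_{L^1}$ is nonincreasing, and \eqref{eq:speed} and Lemma \ref{lem:trunc} still hold.

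Fix a compact convex set $K\subset\inte\Omega$. Let $3\ell:=\dist(K,\partial\Omega)$, and choose $J\ge1$ with $2^{-J}\le\ell$. For $|j|\ge J$, we have $\zeta_j=1$ within distance $2\ell$ of $K$. Finite speed of propagation has two consequences.
\begin{enumerate}
\item[1)] For $j\le-J$, Lemma \ref{lem:chain} holds for $\hat S$ if $X_h$ is restricted to $x,x+h\in K$, with $q$ and $C$ depending on $K$. To see this, divide $[x,x+h]$ into $\lceil d/\ell\rceil$ equal pieces, and cross each by $2n$ coordinate moves. These have length $s\le\ell$ and stay within $\ell$ of $K$. A middle layer propagates at speed at most $\sigma$. At time $s/\sigma$ it therefore agrees, within $\ell$ of $K$, with the solution of \eqref{eq:traffic}. So \eqref{eq:oleinik} holds for these moves, and the rest of both proofs is unchanged.
\item[2)] For $t\le\ell/L$, we have $\hat S_tu\le\hat S_t(u\vee2^J)=S_t(u\vee2^J)$ on $K$.
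\end{enumerate}

\emph{Attractivity.} The family $(e_t)$ is uniformly integrable, since $e_t\ge-\mu$ and $E_{2^i}(e_t)\le E_{2^i}(e_0)$ for all $i$. Take $[\alpha,\beta]=[\alpha_{j,0},\alpha_{j,q}]$ with $j\le-J$. Integrating 1) over $|h|\le d$ gives, for some fixed $\tau$ and $C'$,
\[
 |K\cap\{e_t\ge\beta\}|\cdot|K\cap\{e_t\le\alpha\}| ~\le~ C'\big(V(e_t)-V(e_{t+\tau})\big) ~\to~ 0 .
\]
The smaller factor thus tends to zero. Since $\int(e_t)_+=\int(e_t)_-$, uniform integrability gives
\[
 \limsup_{t\to\infty}E_0(e_t) ~\le~ \beta|\Omega|+\sup_t\int_{\Omega\setminus K}|e_t| .
\]
Let $j\to-\infty$, and then let $K$ exhaust $\inte\Omega$.

\emph{Stability in $W_2$.} Given $\eta$, choose $K$ and a compact set $K_0\subset\inte K$ with $\int_{\Omega\setminus\inte K_0}\mu<\eta$. We repeat the proof of Lemma \ref{lem:weakstrong}. In Step 1, the cube averages of $u\vee2^J$ are at most $M_0+2^J$, so $S_t(u\vee2^J)\le M_1$ for $t\ge t_0$ and a larger $M_1$. By 2), estimate \eqref{eq:tails} holds with $K$ in place of $\Omega$ for $t_0\le t\le\ell/L$. In Step 2, take $j\le-J$, use 1), and sum only over cubes contained in $K$. The constants depending on $K$ affect only the choice of $\vartheta$ and $N$. For small $\delta$, we have $t_N\le\ell/L$ and these cubes cover $K_0$, so $\int_{K_0}|e_{t_i}|\le C\eta$. Finally, $W_1(\rho_{t_i},\mu)\le(1+L)\Lambda\delta$. For small $\delta$, the portmanteau theorem thus gives $\int_{\Omega\setminus K_0}\rho_{t_i}<\eta$. Hence $\|e_{t_i}\|_{L^1}\le C\eta$, and Step 3 applies.
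\end{proof}

\subsection{Analysis of the Limitations} \label{app:limits}

Under Assumption \ref{ass}, put $P(x,r):=r\,k(x,r,\mu(x))$. This function is $C^2$, and the closed loop is $\partial_t\rho+\nabla\cdot P(x,\rho)=0$. The graph of a $C^1$ solution is invariant under the characteristic system
\begin{equation} \label{eq:char}
 \dot x=\partial_rP(x,r), \qquad \dot r=-(\nabla_x\cdot P)(x,r),
\end{equation}
whose right side is $C^1$.

\begin{proof}[Proof of Theorem \ref{thm:shocks}]
Suppose that $\mu$ is GAS and that every regular density has a global $C^1$ evolution. Assume that $\partial_rP(x_0,r_1)\ne\partial_rP(x_0,r_2)$ for some interior point $x_0$ and some $r_1,r_2>0$. Solve \eqref{eq:char} backward from $(x_0,r_1)$ and $(x_0,r_2)$ for a short time $t$. This gives states $(x_i,r_i')$, $i=1,2$, with distinct interior points $x_i$ and with $r_i'>0$. A regular density with $\rho_0(x_i)=r_i'$ would satisfy $\rho_t(x_0)=r_1=r_2$, which is impossible. So $\partial_rP$ does not depend on $r$. Since $P(x,0)=0$, we get $P(x,r)=r\,b(x)$.

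The rest is the familiar time-reversal argument. As $\mu$ is an equilibrium, the flow $\phi_t$ of $b$ preserves $\Omega$ and $\mu$, and $(1+f)\mu$ evolves to $(1+f\circ\phi_{-t})\mu$. Attractivity gives
\[
 \int(\psi\circ\phi_t)\,f\,\mu ~\to~ 0
\]
for all continuous $\psi$ and all small $f\in C_c^\infty(\inte\Omega)$ with $\int f\mu=0$. By linearity and density, this holds for all $f\in L^1$ with $\int f\mu=0$. Fix a nonzero $\psi\in C_c^\infty(\inte\Omega)$ with $|\psi|<1$ and $\int\psi\mu=0$. The regular densities $(1+\psi\circ\phi_T)\mu$ then converge to $\mu$ weakly, and so in $W_2$, as $T\to\infty$. Each of them evolves in time $T$ to the fixed density $(1+\psi)\mu\ne\mu$. This contradicts Lyapunov stability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noules}]
a) Suppose that $\|\phi_\#f\|_{H^{-1}}\le c\,\|f\|_{H^{-1}}$ for all $f\in C_c^\infty(\inte\Omega)$ of zero mean. These $f$ are dense in the dual of $H^1(\Omega)/\R$, so $\|\nabla(\psi\circ\phi)\|_{L^2}\le c\,\|\nabla\psi\|_{L^2}$ for smooth $\psi$. Changing variables,
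\[
 \int_\Omega A\nabla\psi\cdot\nabla\psi ~\le~ c^2\int_\Omega|\nabla\psi|^2, \qquad A\circ\phi ~:=~ \frac{D\phi\,D\phi^{T}}{|\det D\phi|} .
\]
Take $\psi=\zeta(x)\sin(N\xi\cdot x)/N$ with $\zeta$ smooth and $|\xi|=1$, and let $N\to\infty$. This gives $\int\zeta^2A\xi\cdot\xi\le c^2\int\zeta^2$, so $A\le c^2\,\mathrm{Id}$ a.e. Taking determinants, $|\det D\phi|^{2-n}\le c^{2n}$ a.e. The function $|\det D\phi|$ has average 1. It is therefore at least 1 on a set of positive measure, and at most 1 on a set of positive measure. In every dimension, it follows that $c\ge1$.

b) The field $b$ is $C^1$ and tangent, so its flow $\phi_t$ consists of $C^1$ diffeomorphisms of $\Omega$. By the proof of a), there is $f\in C_c^\infty(\inte\Omega)$ of zero mean with $\|(\phi_T)_\#f\|_{H^{-1}}>\frac12\|f\|_{H^{-1}}$. Put $\Phi(x,s):=P(x,\mu(x)+s)-P(x,\mu(x))$. The error solves $\partial_te+\nabla\cdot\Phi(x,e)=0$, where $\Phi(\cdot,0)=0$ and $\partial_s\Phi(\cdot,0)=b$. Consider its characteristics
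\[
 \dot Y=\partial_s\Phi(Y,Z), \qquad \dot Z=-(\nabla_x\cdot\Phi)(Y,Z), \qquad (Y_0,Z_0)=(x,\eps f(x)).
\]
If $\eps f(x)=0$, then $(Y_t,Z_t)=(\phi_t(x),0)$. By $C^1$ dependence on initial data, $Y_t\to\phi_t$ in $C^1$ as $\eps\to0$, uniformly on $[0,T]$. So $\phi_t^{-1}\circ Y_t$ is a $C^1$-small perturbation of the identity, supported in $\operatorname{supp}f$. For small $\eps$, the map $Y_t$ is thus a diffeomorphism of $\Omega$, and $e_t:=Z_t\circ Y_t^{-1}$ is a $C^1$ solution on $[0,T]$ which vanishes near $\partial\Omega$.

Moreover, $Z/\eps$ converges uniformly to the solution of $\dot z=-(\nabla\cdot b)(\phi_t)\,z$ with $z_0=f$. Hence $e_T/\eps\to(\phi_T)_\#f$ uniformly, and $\|e_T\|_{H^{-1}}\ge\frac12\|e_0\|_{H^{-1}}$ for small $\eps$. For densities on a convex domain with values in $[a_1,a_2]\subset(0,\infty)$, we have \cite[Section 5.5]{santambrogio}
\[
 a_2^{-1/2}\|\rho-\mu\|_{H^{-1}} ~\le~ W_2(\rho,\mu) ~\le~ a_1^{-1/2}\|\rho-\mu\|_{H^{-1}} .
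\]
Taking $a_1=\frac12\min\mu$ and $a_2=2\max\mu$ gives the stated inequality. Its constant does not depend on $T$, which excludes ULES.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:1d}]
Constants may depend on $a$ and $M$. Since $-\mu$ is stationary, $\rho_t$ is a density. By $L^1$ continuity, we may assume that $\rho_0$ is bounded. Let $U_t(x):=\int_0^xe_t$ and $\Theta(x):=\int_0^x\mu$. The optimal map from $\rho_t$ to $\mu$ is $\Theta^{-1}\circ(\Theta+U_t)$, whose displacement has size between $|U_t|/M$ and $|U_t|/a$. Also $\int U_t^2\rho_t=\int U_t^2\mu$, because $U_t$ vanishes at both endpoints. Hence $W_2(\rho_t,\mu)$ is comparable to $\|U_t\|_{L^2}$.

Let $c:=a/4$, and define on $\R$ the $c$-Lipschitz function
\[
 \bar U(x) ~:=~ \max_{y\in\Omega}\big(|U_0(y)|-c|x-y|\big)_+ .
\]
By \eqref{eq:weak}, the Lipschitz function $U$ solves $\partial_tU+F(\partial_xU)=0$ a.e. Since $\partial_xU$ is an entropy solution, $U$ is a viscosity solution \cite{karlsen}; this correspondence is local, by finite speed of propagation. The functions $\pm\bar U(x-t)$ are also viscosity solutions, since their mollifications are classical ones. They bound $U$ from above and below at $t=0$ and at both endpoints. The comparison principle \cite{crandalllions} gives $|U_t(x)|\le\bar U(x-t)$. As $|U_0|\le1$, it follows that $U_t=0$ for $t\ge d+1/c$.

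It remains to bound $\bar U$ in $L^2$. Extend $U_0$ by zero, so that $U_0'\ge-M$ on $\R$. Suppose that $\bar U(x)>0$, with the maximum attained at $y$, and let $h:=|U_0(y)|$. Then $|x-y|\le h/c$. Also $|U_0|\ge h/2$ on an interval of length $h/(2M)$ adjacent to $y$, lying to its right if $U_0(y)>0$ and to its left otherwise. So $\bar U(x)\le h$ is at most a constant times the Hardy--Littlewood maximal function of $U_0$ at $x$. The maximal inequality gives $\|\bar U\|_{L^2}\le C\|U_0\|_{L^2}$. Thus $W_2(\rho_t,\mu)\le CW_2(\rho_0,\mu)$ for all $t$. Together with convergence in a fixed time, this proves UGES.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ecb} M. Emerick, S. P. Chhatoi, and B. Bamieh, ``On distributed control of continuum swarms: Local controllers as differential operators,'' arXiv:2604.25187, 2026.

\bibitem{eren} U. Eren and B. A\c{c}{\i}kme\c{s}e, ``Velocity field generation for density control of swarms using heat equation and smoothing kernels,'' \emph{IFAC-PapersOnLine}, vol. 50, 2017.

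\bibitem{bandyopadhyay} S. Bandyopadhyay, S.-J. Chung, and F. Y. Hadaegh, ``Probabilistic and distributed control of a large-scale swarm of autonomous agents,'' \emph{IEEE Trans. Robot.}, vol. 33, 2017.

\bibitem{kitsos} C. Kitsos and I. R. Manchester, ``Localized stabilization of transport PDEs by interior flux feedback,'' arXiv:2608.06249, 2026.

\bibitem{lax} P. D. Lax, ``Hyperbolic systems of conservation laws II,'' \emph{Comm. Pure Appl. Math.}, vol. 10, 1957.

\bibitem{chenfrid} G.-Q. Chen and H. Frid, ``Decay of entropy solutions of nonlinear conservation laws,'' \emph{Arch. Ration. Mech. Anal.}, vol. 146, 1999.

\bibitem{debussche} A. Debussche and J. Vovelle, ``Long-time behavior in scalar conservation laws,'' \emph{Differential Integral Equations}, vol. 22, 2009.

\bibitem{panovdecay} E. Yu. Panov, ``On a condition of strong precompactness and the decay of periodic entropy solutions to scalar conservation laws,'' \emph{Netw. Heterog. Media}, vol. 11, 2016.

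\bibitem{bfk} R. B\"urger, H. Frid, and K. H. Karlsen, ``On the well-posedness of entropy solutions to conservation laws with a zero-flux boundary condition,'' \emph{J. Math. Anal. Appl.}, vol. 326, 2007.

\bibitem{andreianov} B. Andreianov and K. Sbihi, ``Well-posedness of general boundary-value problems for scalar conservation laws,'' \emph{Trans. Amer. Math. Soc.}, vol. 367, 2015.

\bibitem{bastin} G. Bastin, J.-M. Coron, and A. Hayat, ``Global boundary stabilization of 1d systems of scalar conservation laws,'' arXiv:2604.05054, 2026.

\bibitem{brenier} Y. Brenier, ``Averaged multivalued solutions for scalar conservation laws,'' \emph{SIAM J. Numer. Anal.}, vol. 21, 1984.

\bibitem{crandalltartar} M. G. Crandall and L. Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol. 78, 1980.

\bibitem{silvestre} L. Silvestre, ``Oscillation properties of scalar conservation laws,'' \emph{Comm. Pure Appl. Math.}, vol. 72, 2019.

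\bibitem{serresilvestre} D. Serre and L. Silvestre, ``Multi-dimensional Burgers equation with unbounded initial data: Well-posedness and dispersive estimates,'' \emph{Arch. Ration. Mech. Anal.}, vol. 234, 2019.

\bibitem{chenrascle} G.-Q. Chen and M. Rascle, ``Initial layers and uniqueness of weak entropy solutions to hyperbolic conservation laws,'' \emph{Arch. Ration. Mech. Anal.}, vol. 153, 2000.

\bibitem{vasseur} A. Vasseur, ``Strong traces for solutions of multidimensional scalar conservation laws,'' \emph{Arch. Ration. Mech. Anal.}, vol. 160, 2001.

\bibitem{levine} L. Levine and Y. Peres, ``Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile,'' \emph{Potential Anal.}, vol. 30, 2009.

\bibitem{kruzhkov} S. N. Kruzhkov, ``First order quasilinear equations in several independent variables,'' \emph{Math. USSR-Sb.}, vol. 10, 1970.

\bibitem{panovtrace} E. Yu. Panov, ``Existence of strong traces for quasi-solutions of multidimensional scalar conservation laws,'' \emph{J. Hyperbolic Differ. Equ.}, vol. 4, 2007.

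\bibitem{otto} F. Otto, ``Initial-boundary value problem for a scalar conservation law,'' \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, vol. 322, 1996.

\bibitem{acw} K. Ammar, P. Wittbold, and J. Carrillo, ``Scalar conservation laws with general boundary condition and continuous flux function,'' \emph{J. Differential Equations}, vol. 228, 2006.

\bibitem{cances} C. Canc\`es and T. Gallou\"et, ``On the time continuity of entropy solutions,'' \emph{J. Evol. Equ.}, vol. 11, 2011.

\bibitem{oleinik} O. A. Oleinik, ``Discontinuous solutions of non-linear differential equations,'' \emph{Uspekhi Mat. Nauk}, vol. 12, 1957.

\bibitem{santambrogio} F. Santambrogio, \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem{karlsen} K. H. Karlsen and N. H. Risebro, ``A note on front tracking and the equivalence between viscosity solutions of Hamilton--Jacobi equations and entropy solutions of scalar conservation laws,'' \emph{Nonlinear Anal.}, vol. 50, 2002.

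\bibitem{crandalllions} M. G. Crandall and P.-L. Lions, ``Viscosity solutions of Hamilton--Jacobi equations,'' \emph{Trans. Amer. Math. Soc.}, vol. 277, 1983.

\end{thebibliography}

\end{document}
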